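# A symmetry proof of the posterior characterization for a class of σ-stable Poisson–Kingman models

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the posterior characterization, due to Favaro, Lomeli and Teh, of the class $\mathcal Q$ of mixtures of normalized generalized Gamma processes. The setting is a stable index $\sigma\in(0,1)$, a nonatomic base distribution, and an arbitrary mixing distribution on $[0,+\infty)$. The main observation is that three elementary symmetries of the σ-stable random measure determine the joint law of the measure and the sample, up to constants that cancel from the posterior. This step needs no Palm calculus and no differentiation of Laplace functionals. We deduce the posterior of the unnormalized measure, the density of the posterior weights, and the law of the sample. We also prove that the weights are independent of the normalized unobserved part exactly when the mixing distribution is the generalized Gamma law of the two-parameter Poisson–Dirichlet process, or the point mass at zero.

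**Keywords** Bayesian nonparametrics · Completely random measure · Multiplicative invariance · Normalized generalized Gamma process · Posterior distribution · Two-parameter Poisson–Dirichlet process

## 1 Introduction

Since Ferguson (1973) and Lo (1984), discrete random probability measures have served as priors for the mixing measure in Bayesian nonparametric mixtures. Inference rests on the model

$$
X_i\mid P\overset{\rm iid}{\sim}P,\quad i=1,\dots,n,\qquad P\sim\mathscr P,
$$

and on a usable description of $P$ given $\mathbf X=(X_1,\dots,X_n)$. Two common choices of $\mathscr P$ are the two-parameter Poisson–Dirichlet (PD) process of Perman et al. (1992) and the normalized generalized Gamma (GG) process studied by Lijoi et al. (2007). Pitman and Yor (1997) showed that the former, for $\theta>0$, is a mixture of the latter. Arbitrary mixtures form the class $\mathcal Q$ of Favaro et al. (2015), also considered by James (2013).

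The main result of Favaro et al. (2015) is the posterior characterization of this class, given in their Propositions 4 and 7 and completed by the marginal law in their Proposition 8. They derive it from Theorem 1 of James et al. (2009). They also announce a direct proof along the lines of Lijoi and Prünster (2010), in an online appendix that we have not consulted.

We know of three routes to results of this kind. The first differentiates a Laplace functional and shrinks neighbourhoods of the observations. See James et al. (2009) and Lijoi and Prünster (2010). The second applies the Palm, or multivariate Mecke, formula to the Poisson process of jumps. See James (2002, 2005) and Favaro and Teh (2013). The third, due to James (2023), treats all σ-stable Poisson–Kingman models by a change of measure, starting from the posterior obtained by Pitman (1996). The second is the shortest complete route known to us. Its work is done by the Palm formula, which describes what remains of the measure when the sampled atoms are removed.

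In this paper we show that, for $\sigma\in(0,1)$ and a nonatomic base distribution, this description follows from symmetry. Multiplying a σ-stable random measure by a function $f$ multiplies its base measure by $f^\sigma$. An atom at $x$ that is observed $r$ times therefore carries the factor $f(x)^{\sigma-r}$, which is a Gamma Laplace transform. Independence over disjoint sets fixes everything else up to a constant. This is Lemma 1, and its proof involves no derivative, limit, induction on the sample, or integral against the Lévy measure. The posterior is read off from it without computing the constant. The price is generality: the Palm formula covers all completely random measures, whereas our argument uses stability.

The multiplicative invariance is classical. A version of it is known in spin glass theory as the invariance of Bolthausen and Sznitman (1998), and it yields identities for PD weights; see Panchenko (2013). Tsilevich et al. (2000) exploit multiplication by functions for the Gamma process and study its relation to stable processes. Our auxiliary Gamma variable is that of James et al. (2009), and the change of variables used for normalization is standard. The contribution is the proof of Lemma 1, which we have not seen elsewhere, and the resulting self-contained derivation. The posterior formulas are not new.

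Section 2 collects the properties of stable random measures and states Lemma 1. Section 3 states the posterior and marginal characterizations. All proofs are in the Appendix.

## 2 Preliminaries

Fix $\sigma\in(0,1)$, a Polish space $\mathbb X$, and a nonatomic probability measure $\alpha_0$ on $\mathbb X$. For a finite measure $m$ we write $m(f)=\int f\,dm$, and $fm$ for the measure with density $f$ with respect to $m$. Gamma distributions are parameterized by shape and rate. We use the standard fact that the law of a finite random measure is determined by its Laplace functional on bounded measurable $f\ge0$.

### 2.1 σ-stable random measures

For a finite nonatomic measure $\beta$ on $\mathbb X$, let $\mu^\beta$ be the completely random measure with Lévy intensity $\sigma s^{-\sigma-1}ds\,\beta(dx)/\Gamma(1-\sigma)$. See Kingman (1967, 1993). Its Laplace functional is

$$
\mathbb E\big[e^{-\mu^\beta(f)}\big]=e^{-\beta(f^\sigma)},\qquad f\ge0. \tag{1}
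$$

It has the following three properties.

**(S1)** For $\beta\neq0$, one has $\mu^\beta=\sum_{i\ge1}S_i\delta_{Y_i}$. The $Y_i$ are i.i.d. with law $\beta/\beta(\mathbb X)$ and independent of the positive jumps $(S_i)_{i\geq 1}$. The law of the jumps depends on $\beta$ only through $\beta(\mathbb X)$.

**(S2)** The restrictions of $\mu^\beta$ to a measurable set $A$ and to $A^c$ are independent, and the first is distributed as $\mu^{1_A\beta}$.

**(S3)** For bounded measurable $f>0$, the measure $f\mu^\beta$ is distributed as $\mu^{f^\sigma\beta}$.

Property (S1) is the usual construction of $\mu^\beta$. Property (S2) is immediate from (1), and so is (S3), because $(fg)^\sigma=f^\sigma g^\sigma$.

We write $\mu_\sigma=\mu^{\alpha_0}$, with law $\mathbb P_\sigma$ and total mass $T_\sigma$. The positive stable variable $T_\sigma$ has a density $f_\sigma$ that is strictly positive on $(0,+\infty)$; see Zolotarev (1986). For $\tau\ge0$, the GG random measure has law

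$$
\mathbb P_{\sigma,\tau}(dm)=e^{\tau^\sigma-\tau m(\mathbb X)}\,\mathbb P_\sigma(dm).
$$

By (1), its Laplace functional is $\exp\{\tau^\sigma-\alpha_0((\tau+f)^\sigma)\}$.

### 2.2 Sampling properties of σ-stable random measures

Let $\pi$ be a partition of $[n]=\{1,\dots,n\}$ with $k=|\pi|$ blocks. Let $\mathbb X_\pi$ be the set of $\mathbf x\in\mathbb X^n$ such that $x_i=x_j$ exactly when $i$ and $j$ lie in the same block. We identify $\mathbf x\in\mathbb X_\pi$ with its distinct values $(\tilde x_c)_{c\in\pi}$.

**Lemma 1** *For each $\pi$ there is a constant $C_\pi\in(0,+\infty)$ such that, for every measurable $f$ with $0<\inf f\le\sup f<+\infty$,*

$$
\mathbb E\big[e^{-\mu_\sigma(f)}\mu_\sigma^{\otimes n}(d\mathbf x)\big]
=C_\pi\,e^{-\alpha_0(f^\sigma)}\prod_{c\in\pi}f(\tilde x_c)^{\sigma-|c|}\,\alpha_0(d\tilde x_c) \tag{2}
$$

*as measures on $\mathbb X_\pi$.*

## 3 The class $\mathcal Q$

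**Definition 2** Let $F$ be a probability distribution on $[0,+\infty)$. Draw $\mathcal T$ from $F$ and, given $\mathcal T$, draw $\mu$ from $\mathbb P_{\sigma,\mathcal T}$. The prior in the class $\mathcal Q$ with parameter $(\sigma,F)$ is $\mathcal Q_{\sigma,F}=\mu/\mu(\mathbb X)$.

Thus $\mu$ is the measure denoted $\mu_{\sigma,q}$ by Favaro et al. (2015). Its law is $q(m(\mathbb X))\,\mathbb P_\sigma(dm)$, where

$$
q(t)=\int e^{\tau^\sigma-\tau t}F(d\tau),\qquad t>0. \tag{3}
$$

The integrand is bounded uniformly over $t\ge t_0>0$. Hence $q$ is finite, positive, continuous and nonincreasing.

The choice $F=\delta_\tau$ gives the normalized GG process. The generalized Gamma distribution

$$
F_{\sigma,\theta}(d\tau)=\frac{\sigma}{\Gamma(\theta/\sigma)}\tau^{\theta-1}e^{-\tau^\sigma}d\tau,\qquad\theta>0,
$$

gives $q(t)\propto t^{-\theta}$, which defines the two-parameter PD process. We set $F_{\sigma,0}=\delta_0$, for which $q\equiv1$.

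### 3.1 Posterior analysis

Given $(\mathcal T,\mu)$, let $\mathbf X$ be a sample of size $n\ge1$ from $\mathcal Q_{\sigma,F}$, and let $U$ be an independent Gamma variable with parameter $(n,\mu(\mathbb X))$. Put $V=\mathcal T+U$, and correspondingly $v=\tau+u$.

The sample induces a partition $\Pi_n$ with distinct values $\tilde X_c$. We work on the event $\{\Pi_n=\pi\}$ and decompose

$$
\mu=\sum_{c\in\pi}J_c\,\delta_{\tilde X_c}+\mu^*,\qquad J_c=\mu(\{\tilde X_c\}). \tag{4}
$$

Finally, let

$$
Z=\int\!\!\int_0^{+\infty}u^{n-1}v^{k\sigma-n}e^{\tau^\sigma-v^\sigma}\,du\,F(d\tau).
$$

The first result is Proposition 4 of Favaro et al. (2015). It follows from one application of Lemma 1.

**Proposition 3** *Let $\mathbf X$ be a sample from $\mathcal Q_{\sigma,F}$. Then $0<Z<+\infty$ and*

$$
\Pr[\mathcal T\in d\tau,U\in du\mid\mathbf X]=Z^{-1}u^{n-1}v^{k\sigma-n}e^{\tau^\sigma-v^\sigma}\,du\,F(d\tau). \tag{5}
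$$

*Given $(\mathcal T,U,\mathbf X)$, the measure $\mu^*$ and the jumps $J_c$ in (4) are mutually independent, and*

*(i) $\mu^*$ has law $\mathbb P_{\sigma,V}$;*

*(ii) $J_c$ is Gamma distributed with parameter $(|c|-\sigma,V)$, for each $c\in\pi$.*

We denote by $F^*$ the distribution of $V$ given $\mathbf X$.

**Example 4** Let $F=F_{\sigma,\theta}$ with $\theta>0$. Since $\int_0^v(v-\tau)^{n-1}\tau^{\theta-1}d\tau\propto v^{n+\theta-1}$, formula (5) gives $F^*=F_{\sigma,\theta+k\sigma}$. If instead $F=\delta_\tau$, then $F^*$ has density proportional to $(v-\tau)^{n-1}v^{k\sigma-n}e^{-v^\sigma}$ on $(\tau,+\infty)$.

We now normalize (4). Put

$$
W_c=\frac{J_c}{\mu(\mathbb X)},\qquad W_0=1-\sum_{c\in\pi}W_c,\qquad R=\frac{\mu^*}{\mu^*(\mathbb X)},
$$

and $\mathbf W=(W_c)_{c\in\pi}$. The next result is Proposition 7 of Favaro et al. (2015), with the boundary value $\tau=0$ also allowed.

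**Proposition 5** *Let $\mathbf X$ be a sample from $\mathcal Q_{\sigma,F}$. Then*

$$
\mathcal Q_{\sigma,F}=\sum_{c\in\pi}W_c\,\delta_{\tilde X_c}+W_0R,
$$

*and, given $\mathbf X$ with $\Pi_n=\pi$, the following hold.*

*(i) $R$ is distributed as $\mathcal Q_{\sigma,F^*}$.*

*(ii) On the simplex $\{w_c>0,\ w_0=1-\sum_c w_c>0\}$, the vector $\mathbf W$ has density*

$$
\frac{\Gamma(n)}{Z}\,w_0^{k\sigma-1}\prod_{c\in\pi}\frac{w_c^{|c|-\sigma-1}}{\Gamma(|c|-\sigma)}
\int\mathbb E\Big[T_\sigma^{-k\sigma}e^{\tau^\sigma-\tau T_\sigma/w_0}\Big]F(d\tau). \tag{6}
$$

*(iii) $\mathbf W$ and $R$ are independent if and only if $F=F_{\sigma,\theta}$ for some $\theta\ge0$. For $F$ concentrated on $(0,+\infty)$, this means that $F=F_{\sigma,\theta}$ with $\theta>0$.*

Part (iii) holds for each fixed $n$ and $\pi$. When $F=F_{\sigma,\theta}$, the density (6) is Dirichlet with parameters $(|c|-\sigma)_{c\in\pi}$ and $\theta+k\sigma$. With Example 4, this recovers the posterior of Pitman (1996) for $\theta>0$.

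### 3.2 Sampling properties

The constants $C_\pi$ enter only the marginal law of the sample, and they can be recovered from the posterior. This gives Proposition 8 of Favaro et al. (2015). Write $(a)_r=a(a+1)\cdots(a+r-1)$, with $(a)_0=1$.

**Proposition 6** *Let $\mathbf X$ be a sample from $\mathcal Q_{\sigma,F}$. Then*

$$
\begin{aligned}
&\Pr[\Pi_n=\pi,\ \{\tilde X_c\in d\tilde x_c:c\in\pi\},\ \mathcal T\in d\tau,\ U\in du]\\
&\qquad=\frac{u^{n-1}}{\Gamma(n)}e^{\tau^\sigma-v^\sigma}du\,F(d\tau)\prod_{c\in\pi}\frac{\sigma(1-\sigma)_{|c|-1}}{v^{|c|-\sigma}}\,\alpha_0(d\tilde x_c).
\end{aligned}
$$

## Appendix

### A.1 Proof of Lemma 1

For a nonzero finite nonatomic $\beta$, define a measure on $\mathbb X_\pi$ by

$$
M_\beta(d\mathbf x)=e^{\beta(\mathbb X)}\,\mathbb E\big[e^{-\mu^\beta(\mathbb X)}(\mu^\beta)^{\otimes n}(d\mathbf x)\big].
$$

It is finite because $t^ne^{-t}$ is bounded, and nonzero because $\mu^\beta$ has infinitely many atoms. We use each symmetry once.

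*Locations.* The $Y_i$ in (S1) are a.s. distinct. So, on $\mathbb X_\pi$, the measure $(\mu^\beta)^{\otimes n}$ puts mass $\prod_cS_{i_c}^{|c|}$ at $(Y_{i_c})_{c\in\pi}$, for each family of distinct indices $(i_c)_{c\in\pi}$. Each such point is independent of the jumps and has law $(\beta/\beta(\mathbb X))^{\otimes k}$. The law of the jumps depends only on $\beta(\mathbb X)$. Hence

$$
M_\beta(d\mathbf x)=C_\pi\big(\beta(\mathbb X)\big)\prod_{c\in\pi}\beta(d\tilde x_c)
$$

for some function $C_\pi:(0,+\infty)\to(0,+\infty)$.

*Restriction.* Let $\beta(A)>0$. By (S2) and $\mathbb E[e^{-\mu^\beta(A^c)}]=e^{-\beta(A^c)}$, the measures $M_\beta$ and $M_{1_A\beta}$ agree on $A^n\cap\mathbb X_\pi$. Therefore $C_\pi(\beta(\mathbb X))=C_\pi(\beta(A))$. Since $\beta$ is nonatomic, $\beta(A)$ can be any number in $(0,\beta(\mathbb X)]$. Since $\beta(\mathbb X)$ is arbitrary, $C_\pi$ is constant.

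*Multiplication.* Take $\beta=f^\sigma\alpha_0$. By (S3) we may take $\mu^\beta=f\mu_\sigma$, and the formula for $M_\beta$ becomes

$$
e^{\alpha_0(f^\sigma)}\prod_{c\in\pi}f(\tilde x_c)^{|c|}\;\mathbb E\big[e^{-\mu_\sigma(f)}\mu_\sigma^{\otimes n}(d\mathbf x)\big]
=C_\pi\prod_{c\in\pi}f(\tilde x_c)^\sigma\,\alpha_0(d\tilde x_c).
$$

This is (2). ∎

### A.2 Proof of Proposition 3

The factor $m(\mathbb X)^n$ in the density of $U$ cancels the factor $m(\mathbb X)^{-n}$ in the law of the sample. So $(\mathcal T,U,\mu,\mathbf X)$ has law

$$
\frac{u^{n-1}}{\Gamma(n)}\,e^{\tau^\sigma-v\,m(\mathbb X)}\,m^{\otimes n}(d\mathbf x)\,\mathbb P_\sigma(dm)\,du\,F(d\tau).
$$

Let $f\ge0$ be bounded and measurable. Multiply by $e^{-m(f)}$ and integrate out $m$, applying Lemma 1 to the function $v+f$. On $\mathbb X_\pi$ this gives

$$
\begin{aligned}
&\mathbb E\big[e^{-\mu(f)};\ \mathcal T\in d\tau,\ U\in du,\ \mathbf X\in d\mathbf x\big]\\
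&\qquad=e^{v^\sigma-\alpha_0((v+f)^\sigma)}\prod_{c\in\pi}\Big(1+\frac{f(\tilde x_c)}v\Big)^{\sigma-|c|}\Lambda(d\tau,du,d\mathbf x),
\end{aligned} \tag{7}
$$

where

$$
\Lambda(d\tau,du,d\mathbf x)=\frac{C_\pi}{\Gamma(n)}u^{n-1}v^{k\sigma-n}e^{\tau^\sigma-v^\sigma}du\,F(d\tau)\prod_{c\in\pi}\alpha_0(d\tilde x_c). \tag{8}
$$

Taking $f=0$ shows that $\Lambda$ is the law of $(\mathcal T,U,\mathbf X)$ on $\{\Pi_n=\pi\}$. Its total mass is $C_\pi Z/\Gamma(n)$, so $0<Z<+\infty$, and (5) follows.

The factor multiplying $\Lambda$ in (7) is the Laplace functional of $\mu'+\sum_cJ'_c\delta_{\tilde x_c}$, where $\mu'\sim\mathbb P_{\sigma,v}$ and $J'_c\sim{\rm Gamma}(|c|-\sigma,v)$ are all independent. Integrate (7) over any measurable set of values of $(\tau,u,\mathbf x)$. Uniqueness of Laplace functionals then shows that this sum has the conditional law of $\mu$ given $(\mathcal T,U,\mathbf X)=(\tau,u,\mathbf x)$. Since $\mu'$ a.s. has no atom at the points $\tilde x_c$, the terms of the sum are those of (4). ∎

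### A.3 Proof of Proposition 5

The decomposition is (4) divided by $\mu(\mathbb X)$. Part (i) is Proposition 3(i) combined with Definition 2.

*Part (ii).* Write $t=m(\mathbb X)$ and $y=t+\sum_cs_c$. Multiply (5) by the conditional laws of the $J_c$ and of $\mu^*$. The powers of $v$ and the factors $e^{\pm v^\sigma}$ cancel, so $(\mathcal T,U,(J_c)_{c\in\pi},\mu^*)$ has conditional law

$$
Z^{-1}u^{n-1}e^{\tau^\sigma-(u+\tau)y}\,du\,F(d\tau)\prod_{c\in\pi}\frac{s_c^{|c|-\sigma-1}ds_c}{\Gamma(|c|-\sigma)}\;\mathbb P_\sigma(dm).
$$

Integrating out $u$ and $\tau$ replaces the factors before the product by $Z^{-1}\Gamma(n)y^{-n}q(y)$.

For fixed $m$, substitute $s_c=tw_c/w_0$, so that $y=t/w_0$. The Jacobian matrix has entries $y(\delta_{cd}+w_c/w_0)$ and determinant $y^k/w_0$. Collecting powers of $y$ gives

$$
\begin{aligned}
&\Pr[\mathbf W\in d\mathbf w,\ \mu^*\in dm\mid\mathbf X]\\
&\qquad=\frac{\Gamma(n)}Z\,w_0^{k\sigma-1}\prod_{c\in\pi}\frac{w_c^{|c|-\sigma-1}}{\Gamma(|c|-\sigma)}\;t^{-k\sigma}q(t/w_0)\,d\mathbf w\,\mathbb P_\sigma(dm).
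\end{aligned} \tag{9}
$$

Integrating out $m$ and using (3) yields (6). (The joint law (9) also appears, in another form, in Theorem 3.1 of James 2023.)

*Part (iii).* If $F=F_{\sigma,\theta}$, then $q(t/w_0)\propto t^{-\theta}w_0^\theta$. So (9) factorizes, and $\mathbf W$ is independent of $R$.

For the converse we need the known fact that a stable random measure can be recovered from its normalization; see Pitman (2003). Here is a direct proof. Choose disjoint sets $A_j$ with $\alpha_0(A_j)=2^{-j}$, $j\geq 1$. By (1), under $\mathbb P_\sigma$ the variables $2^{j/\sigma}m(A_j)$ are i.i.d. copies of $T_\sigma$. Moreover,

$$
b:=\mathbb E[1/T_\sigma]=\int_0^{+\infty}e^{-\lambda^\sigma}d\lambda\in(0,+\infty).
$$

By (9), the law of $\mu^*$ is absolutely continuous with respect to $\mathbb P_\sigma$. The strong law of large numbers therefore gives

$$
\frac1N\sum_{j=1}^N\frac{2^{-j/\sigma}}{R(A_j)}\longrightarrow b\,\mu^*(\mathbb X)\qquad\text{a.s.}
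$$

Now suppose that $\mathbf W$ is independent of $R$. Then it is independent of $\mu^*(\mathbb X)$. By (9) and the positivity of $f_\sigma$, the function $q(t/w_0)$ is a.e. the product of a function of $t$ and a function of $\mathbf w$. Since $q$ is continuous,

$$
q(t/w)\,q(t'/w')=q(t/w')\,q(t'/w)\qquad\text{for all }t,t'>0,\ \ w,w'\in(0,1].
$$

Take $t'=w'=1$ and put $\phi(z)=\log\{q(e^z)/q(1)\}$. Then $\phi(z+z')=\phi(z)+\phi(z')$ for all $z\in\mathbb R$ and $z'\ge0$. Being continuous and nonincreasing, $\phi$ equals $-\theta z$ for some $\theta\ge0$. That is, $q(t)=q(1)t^{-\theta}$.

By (3), $q$ is the Laplace transform of $e^{\tau^\sigma}F(d\tau)$. This measure is therefore proportional to $\tau^{\theta-1}d\tau$ if $\theta>0$, and to $\delta_0$ if $\theta=0$. Since $F$ has mass one, $F=F_{\sigma,\theta}$. ∎

### A.4 Proof of Proposition 6

By (8), it suffices to show that $C_\pi=\prod_{c\in\pi}\sigma(1-\sigma)_{|c|-1}$. This constant does not depend on $F$, so take $F=\delta_0$. Then $Z=\Gamma(k)/\sigma$, and

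$$
\Pr[\Pi_n=\pi]=\frac{C_\pi\,\Gamma(k)}{\sigma\,\Gamma(n)}.
$$

In this case (6) is the Dirichlet density with parameters $(|c|-\sigma)_{c\in\pi}$ and $k\sigma$. A further observation thus joins block $c$ with probability $\mathbb E[W_c\mid\mathbf X]=(|c|-\sigma)/n$, and opens a new block with probability $k\sigma/n$. Multiplying these probabilities along the sample gives

$$
\Pr[\Pi_n=\pi]=\frac{\sigma^{k-1}\Gamma(k)}{\Gamma(n)}\prod_{c\in\pi}(1-\sigma)_{|c|-1}.
$$

Comparing the two expressions gives the value of $C_\pi$. ∎

## References

Bolthausen, E., Sznitman, A.-S.: On Ruelle's probability cascades and an abstract cavity method. Commun. Math. Phys. **197**, 247–276 (1998)

Favaro, S., Lomeli, M., Teh, Y.W.: On a class of σ-stable Poisson–Kingman models and an effective marginalized sampler. Stat. Comput. **25**, 67–78 (2015)

Favaro, S., Teh, Y.W.: MCMC for normalized random measure mixture models. Stat. Sci. **28**, 335–359 (2013)

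Ferguson, T.S.: A Bayesian analysis of some nonparametric problems. Ann. Stat. **1**, 209–230 (1973)

James, L.F.: Poisson process partition calculus with applications to exchangeable models and Bayesian nonparametrics (preprint) (2002). arXiv:math/0205093

James, L.F.: Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. Ann. Stat. **33**, 1771–1799 (2005)

James, L.F.: Stick-breaking PG(α, ζ)-generalized Gamma processes (preprint) (2013). arXiv:1308.6570

James, L.F.: Posterior distributions of Gibbs-type priors (preprint) (2023). arXiv:2308.14254

James, L.F., Lijoi, A., Prünster, I.: Posterior analysis for normalized random measures with independent increments. Scand. J. Stat. **36**, 76–97 (2009)

Kingman, J.F.C.: Completely random measures. Pac. J. Math. **21**, 59–78 (1967)

Kingman, J.F.C.: Poisson Processes. Oxford University Press, Oxford (1993)

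Lijoi, A., Mena, R.H., Prünster, I.: Controlling the reinforcement in Bayesian nonparametric mixture models. J. R. Stat. Soc. B **69**, 715–740 (2007)

Lijoi, A., Prünster, I.: Models beyond the Dirichlet process. In: Hjort, N.L., et al. (eds.) Bayesian Nonparametrics, pp. 80–136. Cambridge University Press, Cambridge (2010)

Lo, A.Y.: On a class of Bayesian nonparametric estimates: I. Density estimates. Ann. Stat. **12**, 351–357 (1984)

Panchenko, D.: The Sherrington–Kirkpatrick Model. Springer, New York (2013)

Perman, M., Pitman, J., Yor, M.: Size-biased sampling of Poisson point processes and excursions. Probab. Theory Relat. Fields **92**, 21–39 (1992)

Pitman, J.: Some developments of the Blackwell–MacQueen urn scheme. In: Ferguson, T.S., et al. (eds.) Statistics, Probability and Game Theory, pp. 245–267. IMS, Hayward (1996)

Pitman, J.: Poisson–Kingman partitions. In: Goldstein, D.R. (ed.) Science and Statistics: A Festschrift for Terry Speed, pp. 1–34. IMS, Beachwood (2003)

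Pitman, J., Yor, M.: The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. Ann. Probab. **25**, 855–900 (1997)

Tsilevich, N., Vershik, A., Yor, M.: Distinguished properties of the gamma process, and related topics (preprint) (2000). arXiv:math/0005287

Zolotarev, V.M.: One-Dimensional Stable Distributions. American Mathematical Society, Providence (1986)
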